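\documentclass{article}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Long runs of conditioned random walks: a telescoping proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broniatowski and Ritov approximated the density of a long run of a random
walk, conditioned on a moderate deviation of its sum, by a product of
adaptively tilted densities. This paper proves their result without Edgeworth
expansions. The logarithm of the product telescopes by Taylor's formula, and
the two remaining terms are identified by the local central limit theorem.
The argument uses fewer hypotheses, gives a smaller error, and yields a rate
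in total variation.
\end{abstract}

\tableofcontents

\section{Introduction and notation}

An Importance Sampling (IS) estimate of a small probability is accurate when
the sampling law resembles the law conditioned on the event of interest. We
consider the standard example. The variables $X_1,X_2,\dots$ are i.i.d.\ with
density $p$, mean $0$ and variance $1$, their partial sums are $S_r$, and
\[
\mathcal E_n:=\{S_n>na_n\},\qquad P_n:=P(\mathcal E_n),
\]
where $a_n>0$ tends slowly to $0$. Let $Y_1^n=(Y_1,\dots,Y_n)$ have the law
$\mathfrak P_n$ of $X_1^n$ given $\mathcal E_n$. For $1\le k=k_n<n$, let
$\mathfrak p_n$ be the density of the run $Y_1^k$.

The main result of Broniatowski and Ritov \cite[Proposition 8]{BR} concerns
the density $p_\sigma$ of $X_1^k$ given $S_n=n\sigma$ and an explicit density
$g_\sigma$, recalled in (\ref{gi}) below. It states that, uniformly in
$\sigma\in[a_n,a_n+c_n]$,
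\begin{equation}
p_\sigma(Y_1^k)=g_\sigma(Y_1^k)\bigl(1+o_{\mathfrak P_n}(\varepsilon_n)\bigr),
\qquad \varepsilon_n:=a_n(\log n)^{2+\delta},\quad\delta>0.  \label{BR}
\end{equation}
Their approximation of $\mathfrak p_n$ \cite[Propositions 15 and 17]{BR} and
their IS scheme are derived from it. We prove (\ref{BR}) with the smaller
error $O_{\mathfrak P_n}((n-k)^{-1/2})$.

Write $\ell:=n-k$, $a:=a_n$, $c:=c_n>0$ and $b:=a+c$. Our standing hypothesis
on these sequences is
\begin{equation}
a\to0,\qquad a\sqrt\ell\to\infty,\qquad nc/\sqrt\ell\to0.  \tag{H}
\end{equation}
It is implied by conditions (A1), (A3) and (C2) of \cite{BR}, which are among
those assumed there for (\ref{BR}). The assumptions on $p$ are those of
\cite{BR}: $\Phi(t):=Ee^{tX_1}$ is finite near $0$, and the characteristic
function $\varphi$ of $X_1$ belongs to $L^\nu$ for some $\nu\ge1$.

For $x$ in a small interval $J:=[-\eta,\eta]$, let $t(x)$ solve
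$(\log\Phi)'(t)=x$. The Chernoff function and the tilted density are
\begin{equation}
I(x):=xt(x)-\log\Phi(t(x)),\qquad \pi^x(y):=p(y)\,e^{I(x)+t(x)(y-x)}.
\label{tilt}
\end{equation}
The density $\pi^x$ has mean $x$. Call its variance $v(x)$ and its third
centered moment $\mu(x)$. Then $I'=t$, $I''=1/v$ and $t(x)=x+O(x^2)$. We take
$\eta$ so small that, on $J$, these functions are smooth, $1/2\le v\le2$, and
both $\Phi(2t(x))$ and the fourth moment of $\pi^x$ are bounded. In
particular $t(a)\ge a/2$.

We write $p(y_1^k):=p(y_1)\cdots p(y_k)$, and $p^{*r}$ for the density of
$S_r$. Throughout, $n$ is large. The letter $C$ and the constants in
$O(\cdot)$ depend only on $p$ and $\eta$.

\subsection{Approximating one step at a time}

The proof in \cite{BR} factors $p_\sigma$ into $k$ transition densities and
applies an Edgeworth expansion of order five to each of them. High order is
needed because $k$ errors accumulate. Controlling the terms of the expansions
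then requires conditional covariances and a bound on $\max_iY_i$. The later
extensions by Broniatowski and Caron \cite{BC}, to other conditioning events,
and by Rabenoro \cite{Rab}, to non identically distributed summands, also
expand each transition. They obtain convergence in total variation without a
rate. We know of no earlier proof that avoids these expansions.

\subsection{Comparing the two ends of the run}

Given $\sigma$ and $y_1^k$, set
\begin{equation}
m_i:=\frac{n\sigma-y_1-\dots-y_i}{n-i},\qquad 0\le i\le k.  \label{mi}
\end{equation}
This is the average that the last $n-i$ steps must achieve. By Bayes' formula,
\begin{equation}
p_\sigma(y_1^k)=p(y_1^k)\,\frac{p^{*\ell}(\ell m_k)}{p^{*n}(nm_0)}.
\label{bayes}
\end{equation}
The ratio depends only on $m_0$ and $m_k$. We leave it unfactored, and show
that the product defining $g_\sigma$ collapses to nearly the same expression.
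That step is deterministic. The density of a sum is then approximated only
twice along the run, so a first order approximation suffices.

The ingredients have precedents. Formula (\ref{bayes}) underlies the work of
Diaconis and Freedman \cite{DF}. Its saddlepoint approximation appears in
\cite{BR} and \cite{BC}, in a numerical rule for choosing $k$. Following a
log-likelihood ratio through the increments of a function such as
$(n-i)I(m_i)$ is an idea from state-dependent IS, where it serves to bound
second moments; see Dupuis and Wang \cite{DW} and especially Blanchet, Leder
and Glynn \cite{BLG}. A maximal inequality for the $m_i$ is used in
\cite[Lemma 22]{BC}. Ours comes from the classical martingale of averages of
an exchangeable sequence. What is added here is the function $V_r$ in
(\ref{V}), whose increments reproduce the transitions of \cite{BR}, including
their corrections and normalizing constants.

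Section 2 proves the approximation results, and Section 3 deduces the
efficiency of the IS scheme. The only limit theorem we use is proved in the
Appendix. No result of the papers just cited is assumed.

\section{Conditioned random walks}

\subsection{Three elementary Lemmas}

Let $f_{r,x}$ be the density of $S_r-rx$ when the summands have density
$\pi^x$. The first Lemma is the usual local central limit theorem, uniform in
the tilt.

\begin{lemma}
\label{llt}If $\eta$ is small enough, then for all large $r$ and all $x\in J$
the density $f_{r,x}$ has a continuous version, and
\[
\sup_{x\in J}\ \sup_{u\in\mathbb R}\
\Bigl|f_{r,x}(u)-\frac{e^{-u^2/(2rv(x))}}{\sqrt{2\pi rv(x)}}\Bigr|\le\frac Cr.
\]
\end{lemma}

We fix such an $\eta$ and use the continuous versions, also for
$p^{*r}=f_{r,0}$. By (\ref{tilt}),
\begin{equation}
p^{*r}(rx+u)=e^{-rI(x)-t(x)u}f_{r,x}(u).  \label{untilt}
\end{equation}
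Let $W:=Y_1+\dots+Y_n-na>0$ be the overshoot.

\begin{lemma}
\label{over}We have $E|Y_1|^3\le C$, $EW\le C/a$, and
$P(W>w)\le Ce^{-t(a)w}$ for $w\ge0$.
\end{lemma}

\begin{proof}
Put $t=t(a)$. By (\ref{tilt}) and (\ref{untilt}), the density of $(Y_1,W)$ at
$(y,w)$, $w>0$, is
\[
\frac{p(y)\,p^{*(n-1)}(na+w-y)}{\int_0^\infty p^{*n}(na+u)\,du}
=\frac{\pi^a(y)\,e^{-tw}f_{n-1,a}(w+a-y)}{\int_0^\infty e^{-tu}f_{n,a}(u)\,du}.
\]
By Lemma \ref{llt}, $f_{n-1,a}\le C/\sqrt n$ everywhere, and
$f_{n,a}\ge1/(C\sqrt n)$ on $[0,\sqrt n]$. This interval contains $[0,1/t]$
by (H). So the density is at most $C\pi^a(y)\,te^{-tw}$, which gives all
three bounds.
\end{proof}

\begin{lemma}
\label{doob}Evaluate (\ref{mi}) at $Y_1^k$ and let
$D:=\sup_{a\le\sigma\le b}\max_{0\le i\le k}|m_i-a|$. Then
$ED\le C/\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $M_i:=(Y_{i+1}+\dots+Y_n)/(n-i)$. Since $Y_1^n$ is exchangeable,
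$M_i=E(Y_j\mid W,Y_1^i)$ for every $j>i$. Hence $(M_i)$ is a martingale, and
$E(Y_{i+1}-M_i)^2\le EY_1^2\le C$. Its increments are
$(M_i-Y_{i+1})/(n-i-1)$, so Doob's $L^2$ inequality gives
\[
E\max_{i\le k}(M_i-M_0)^2\le C\sum_{r\ge\ell}r^{-2}\le C/\ell.
\]
Moreover $M_0=a+W/n$ and $m_i-M_i=(n(\sigma-a)-W)/(n-i)$. Therefore
\[
D\le\max_{i\le k}|M_i-M_0|+(nc+2W)/\ell.
\]
Finally $nc+2EW=o(\sqrt\ell)$, by Lemma \ref{over} and (H).
\end{proof}

\subsection{Typical paths with a prescribed sum}

The density of \cite[(18)--(20)]{BR} is
$g_\sigma(y_1^k):=\prod_{i=0}^{k-1}g_i(y_{i+1}\mid y_1^i)$. Here
$g_0:=\pi^\sigma$ and, for $i\ge1$, $g_i$ is the probability density
\begin{equation}
g_i(y\mid y_1^i)\ \propto\ \pi^x(y)
\exp\Bigl(\frac{\mu(x)\,y}{2v(x)^2r}-\frac{y^2}{2v(x)r}\Bigr),
\qquad x=m_i,\quad r=n-i-1.  \label{gi}
\end{equation}
We use this formula only when $m_i\in J$. Elsewhere $g_i$ may be any
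probability density depending measurably on $m_i$, for instance (\ref{gi})
wherever it makes sense. Define the truncated error
\[
\Delta(y_1^k):=\min\Bigl\{1,\ \sup_{a\le\sigma\le b}
\Bigl|\log\frac{p_\sigma(y_1^k)}{g_\sigma(y_1^k)}\Bigr|\Bigr\},
\]
with $\Delta:=1$ if one of these densities vanishes at $y_1^k$.

\begin{proposition}
\label{main}Under (H), $E\Delta(Y_1^k)\le C/\sqrt{n-k}$. Consequently
\[
\sup_{a\le\sigma\le b}\Bigl|\frac{p_\sigma(Y_1^k)}{g_\sigma(Y_1^k)}-1\Bigr|
=O_{\mathfrak P_n}\Bigl(\frac1{\sqrt{n-k}}\Bigr)=o_{\mathfrak P_n}(a_n),
\]
and in particular (\ref{BR}) holds.
\end{proposition}

\begin{proof}
Let $B$ be a primitive on $J$ of $\mu(x)/(2v(x)^2)-x/v(x)$, and set
\begin{equation}
V_r(x):=rI(x)+B(x)+\tfrac12\log r,\qquad
q_x(z):=B'(x)z+\frac12-\frac{z^2}{2v(x)}.  \label{V}
\end{equation}
Fix $\sigma$ and $y_1^k$ such that $p(y_1^k)>0$ and $m_0,\dots,m_k\in J$.

Consider step $i$, with $x=m_i$, $r=n-i-1$ and $z=y_{i+1}-x$, so that
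$m_{i+1}=x-z/r$. Taylor's formula on $J$ gives
\begin{align*}
(r+1)I(x)-rI(x-z/r)&=I(x)+t(x)z-\frac{z^2}{2v(x)r}+O(|z|^3/r^2),\\
B(x)-B(x-z/r)&=B'(x)z/r+O(z^2/r^2).
\end{align*}
Add these two lines to $\frac12\log(1+1/r)=1/(2r)+O(r^{-2})$ and use
(\ref{tilt}):
\begin{equation}
V_{r+1}(m_i)-V_r(m_{i+1})
=\log\frac{\pi^x(y_{i+1})\,e^{q_x(z)/r}}{p(y_{i+1})}
+O\Bigl(\frac{1+|y_{i+1}|^3}{r^2}\Bigr).  \label{step}
\end{equation}

By the choice of $B$, the function $y\mapsto\pi^x(y)e^{q_x(y-x)/r}$ is
proportional to (\ref{gi}). Its integral is $1+O(r^{-2})$. Indeed, $q_x(y-x)$
has mean $0$ and bounded variance under $\pi^x$, it is bounded above uniformly
in $x\in J$, and $e^u=1+u+O(u^2)$ for $u$ bounded above. For $i\ge1$ we may
therefore replace the numerator inside the logarithm in (\ref{step}) by
$g_i(y_{i+1}\mid y_1^i)$. For $i=0$ this replacement costs an additional
$q_x(z)/r=O((1+y_1^2)/n)$. Summing over $i$, we get
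\begin{equation}
\log\frac{g_\sigma(y_1^k)}{p(y_1^k)}=V_n(m_0)-V_\ell(m_k)+O(R),\qquad
R:=\frac{1+y_1^2}n+\sum_{j=1}^k\frac{1+|y_j|^3}{(n-j)^2}.  \label{tele}
\end{equation}

On the other hand, (\ref{untilt}) and Lemma \ref{llt} at $u=0$ give
\[
-\log p^{*r}(rx)=V_r(x)+F(x)+O(r^{-1/2}),\qquad F:=\tfrac12\log(2\pi v)-B.
\]
Insert this in (\ref{bayes}) and subtract (\ref{tele}). The terms in $V$
cancel, and $F$ is Lipschitz on $J$, so
\begin{equation}
\Bigl|\log\frac{p_\sigma(y_1^k)}{g_\sigma(y_1^k)}\Bigr|
\le C\bigl(|m_k-m_0|+R+\ell^{-1/2}\bigr).  \label{det}
\end{equation}

Now take $y_1^k=Y_1^k$, for which $p(Y_1^k)>0$ almost surely. If
$D\le\eta/2$, then (\ref{det}) applies to every $\sigma\in[a,b]$, with
$|m_k-m_0|\le2D$. Otherwise $\Delta\le1\le2D/\eta$. In both cases
$\Delta\le C(D+R+\ell^{-1/2})$. Lemma \ref{doob} gives $ED\le C/\sqrt\ell$.
The $Y_j$ have a common law, so Lemma \ref{over} gives $ER\le C/\ell$. This
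proves the first claim. The second follows by Markov's inequality and (H).
\end{proof}

\begin{remark}
The coefficient $\mu/(2v^2)$ in (\ref{gi}) enters the proof only through $B$,
and any smooth function on $J$ could replace it. Its effect on the whole run
is a boundary term of size $O(|m_k-m_0|)$, up to $O(R)$. This is why the
Edgeworth term from which it originates never has to be computed.
\end{remark}

\subsection{Conditioning on the event $\mathcal E_n$}

Let $h$ be the density of $a+W/n$, that is, of $S_n/n$ given $\mathcal E_n$.
Then $\mathfrak p_n=\int_a^\infty p_\sigma h(\sigma)\,d\sigma$. Its
approximation in \cite{BR} is the density
\begin{equation}
\overline g_n:=\frac{\int_a^bg_\sigma h(\sigma)\,d\sigma}
{\int_a^bh(\sigma)\,d\sigma},  \label{gbar}
\end{equation}
whose law we call $\overline G_n$. The next statement contains Propositions
15 and 17 of \cite{BR}. The two additional conditions in it are their (A3)
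and (C4).

\begin{proposition}
\label{global}Under (H),
\begin{equation}
\|\mathfrak p_n-\overline g_n\|_1\le
C\Bigl(\frac1{\sqrt{n-k}}+e^{-nct(a)}\Bigr).  \label{tv}
\end{equation}
If also $\varepsilon_n\to0$ and $e^{-nac}=o(\varepsilon_n)$, then
$\mathfrak p_n/\overline g_n$ and $\overline g_n/\mathfrak p_n$ are
$1+o(\varepsilon_n)$ in probability, both under $\mathfrak P_n$ and under
$\overline G_n$.
\end{proposition}

\begin{proof}
For $\sigma\in[a,b]$ we have $g_\sigma\ge(1-\Delta)p_\sigma$ everywhere.
Hence $\overline g_n\ge(1-\Delta)\int_a^bp_\sigma h(\sigma)\,d\sigma$, and
\[
(\mathfrak p_n-\overline g_n)_+\le
\Delta\,\mathfrak p_n+\int_b^\infty p_\sigma h(\sigma)\,d\sigma.
\]
Integration over $\mathbb R^k$ gives
$\frac12\|\mathfrak p_n-\overline g_n\|_1\le E\Delta(Y_1^k)+P(W>nc)$. Now
(\ref{tv}) follows from Proposition \ref{main} and Lemma \ref{over}.

Assume the additional conditions. If $nac\le\log n$, then
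$nct(a)=nac+O(a\log n)=nac+o(1)$. Otherwise $e^{-nct(a)}\le n^{-1/2}$. So the
bound (\ref{tv}) is $o(\varepsilon_n)$. Both
$E_{\mathfrak P_n}|\overline g_n/\mathfrak p_n-1|$ and
$E_{\overline G_n}|\mathfrak p_n/\overline g_n-1|$ are at most
$\|\mathfrak p_n-\overline g_n\|_1$. Apply Markov's inequality, and take
reciprocals for the other two assertions.
\end{proof}

\section{Efficiency of the Adaptive Twisted IS scheme}

The approximation results are now proved, and we turn to their application.
Let $\mathbf g$ be the mixture (\ref{gbar}) with $h(\sigma)$ replaced by
$na\,e^{-na(\sigma-a)}$. The scheme of \cite{BR} draws $y_1^k$ from
$\mathbf g$. It then draws $\ell$ independent steps from $\pi^\alpha$, where
$\alpha:=(na-y_1-\dots-y_k)/\ell$; the choice made when $\alpha\notin J$ plays
no role below. Let $Z$ be the resulting weight, namely the likelihood ratio
times $\mathbf 1_{\mathcal E_n}$. Let $Z_0$ be the weight of the classical
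scheme, which draws all $n$ steps from $\pi^a$. As in \cite{BR}, the second
moment of $Z$ is evaluated on the typical set
\[
C_n:=\bigl\{y_1^k:\ |\mathfrak p_n/\mathbf g-1|<\gamma_n,\
|\alpha/a-1|<\gamma_n'\bigr\}.
\]

\begin{proposition}
Assume (H) and $nac\to\infty$. Then $\|\mathbf g-\mathfrak p_n\|_1\to0$. Let
$\gamma_n,\gamma_n'\to0$ satisfy $\|\mathbf g-\mathfrak p_n\|_1=o(\gamma_n)$
and $\gamma_n'a\sqrt\ell\to\infty$. Then $\int_{C_n}\mathbf g\to1$, and
\[
\frac{E(Z^2\mathbf 1_{C_n})}{P_n^2}\sim\frac a2\sqrt{2\pi(n-k)},\qquad
\frac{EZ_0^2}{P_n^2}\sim\frac a2\sqrt{2\pi n}.
\]
\end{proposition}

\begin{proof}
Let $j\in\{1,2\}$, $x\to0$ and $x\sqrt r\to\infty$. By Lemma \ref{llt} and
convergence dominated by $Ce^{-w/2}$,
\begin{equation}
\sqrt{2\pi r}\,e^{-jt(x)w/x}f_{r,x}(w/x)\longrightarrow e^{-jw}
\quad\text{in }L^1((0,\infty),dw).  \label{exp}
\end{equation}
For $j=1$ and $(r,x)=(n,a)$, the left side is proportional to the density of
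$aW$. Since $nac\to\infty$, the $L^1$ distance between the mixing densities of
$\mathbf g$ and $\overline g_n$ tends to $0$. With (\ref{tv}), this gives
$\|\mathbf g-\mathfrak p_n\|_1\to0$. Markov's inequality and Lemma \ref{doob}
then give $\int_{C_n}\mathfrak p_n\to1$, and hence $\int_{C_n}\mathbf g\to1$.

The $j$th moment of the classical weight for the event $\{S_r>rx\}$ is
\[
Q_j(r,x):=e^{-jrI(x)}\int_0^\infty e^{-jt(x)u}f_{r,x}(u)\,du
\sim\frac{e^{-jrI(x)}}{jx\sqrt{2\pi r}},
\]
by (\ref{exp}). Thus $Q_2/Q_1^2\sim\frac x2\sqrt{2\pi r}$. As
$Q_1(r,x)=P(S_r>rx)$, this settles the case of $Z_0$. On $C_n$ we have
$P_n\mathfrak p_n(y_1^k)=p(y_1^k)Q_1(\ell,\alpha)$, so
\[
\frac{E(Z^2\mathbf 1_{C_n})}{P_n^2}
=\int_{C_n}\frac{\mathfrak p_n}{\mathbf g}\,
\frac{Q_2(\ell,\alpha)}{Q_1(\ell,\alpha)^2}\,\mathfrak p_n\,dy_1^k.
\]
The product of the two fractions is equivalent to $\frac a2\sqrt{2\pi\ell}$,
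uniformly on $C_n$.
\end{proof}

\begin{remark}
The ratio $\sqrt{(n-k)/n}$ is the gain stated in \cite[Proposition 22]{BR}.
The two separate equivalents in \cite[Propositions 19 and 21]{BR} lack the
factor $1/2$. The normal case confirms this factor: if $\overline N$ is the
standard normal tail, then
$EZ_0^2/P_n^2=e^{na^2}\overline N(2a\sqrt n)/\overline N(a\sqrt n)^2
\sim\frac a2\sqrt{2\pi n}$.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \protect\ref{llt}}

This is the classical Fourier argument (see \cite[Chapters XV and
XVI]{Feller}), with the uniformity in $x$ made explicit. Let $\psi_x$ be the
characteristic function of $X_1-x$ under $\pi^x$, and let
$\chi_x(\xi):=e^{-v(x)\xi^2/2}$. By Fourier inversion, it is enough to show
that $\int|\psi_x^r-\chi_x^r|\le C/r$.

The two laws share their first two moments and have bounded third absolute
moments, so $|\psi_x(\xi)-\chi_x(\xi)|\le C|\xi|^3$. Since $v\ge1/2$, there
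is $\rho>0$ such that $|\psi_x|$ and $\chi_x$ are at most $e^{-\xi^2/8}$ for
$|\xi|\le\rho$ and $x\in J$. Hence
\[
\int_{|\xi|\le\rho}|\psi_x^r-\chi_x^r|
\le Cr\int|\xi|^3e^{-(r-1)\xi^2/8}\,d\xi\le C/r.
\]

Because $p$ is a density, $\sup_{|\xi|>\rho}|\varphi(\xi)|<1$. Also
$|\psi_x|\le|\varphi|+\|\pi^x-p\|_1$, and $\|\pi^x-p\|_1\to0$ as $x\to0$.
After decreasing $\eta$, we thus have $|\psi_x(\xi)|\le\theta<1$ for all
$|\xi|>\rho$ and $x\in J$. Fix an integer $j\ge\nu$, so that $p^{*j}$ is
bounded. Plancherel's identity and $\Phi\ge1$ give
\[
\int|\psi_x|^{2j}\le2\pi\int e^{2t(x)y}p^{*j}(y)^2\,dy
\le2\pi\|p^{*j}\|_\infty\,\Phi(2t(x))^j\le C.
\]
Therefore $\int_{|\xi|>\rho}|\psi_x|^r\le C\theta^{r-2j}$ for $r\ge2j$. The
integral of $\chi_x^r\le e^{-r\xi^2/4}$ over $|\xi|>\rho$ is exponentially
small as well, and the Lemma follows.

\end{document}
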